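# The Cost of Coalescing: Non-Elementary Speed-Up by Semantic Translation in First-Order Modal Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coalescing splits a first-order modal proof into obligations for a first-order prover and a propositional modal prover. We show that, over constant domains and with flexible predicates, it can be non-elementarily more expensive than translation into first-order logic. This holds for K, S4, S5 and the rest of the modal cube, even if both provers are oracles and finitely many valid schemas, such as the Barcan formula, are added. For universal first-order classes of frames, and with the Barcan formula available, the gap occurs exactly when branching is unbounded.

## 1 Introduction

There are two ways to apply existing provers to first-order modal logic (FOML). *Semantic translation* makes the states explicit and passes the result to a prover for first-order logic (FOL). *Coalescing*, introduced by Doligez, Kriener, Lamport, Libal and Merz [7], keeps the proof in the modal language. Each step goes either to a FOL prover, with its modal subformulas hidden, or to a prover for propositional modal logic (ML), with its first-order subformulas hidden.

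Those authors note that coalescing misses some principles, such as the Barcan formula, and they leave the choice between the two methods to experience. For K, S4 or S5, adding the Barcan formula restores completeness [11]. One might then expect the choice to affect proof size only moderately.

We show that the difference can be a tower of exponentials. Let $\mathrm{tow}(0)=0$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$. Working over constant domains, we construct sentences $\varphi_n$ of modal depth one, with a single flexible predicate, that have the following properties.

- The translation of $\varphi_n$ has a proof of size polynomial in $n$.
- For large $n$, every proof of $\varphi_n$ by coalescing has an obligation with at least $\mathrm{tow}(n)/5$ variables. The work of the two provers is not counted, and any fixed finite set of valid schemas may be added. The class of frames need only contain a *fan*, a simple infinite frame defined in Section 3.3.
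- The bound does not depend on modal syntax. It holds for all first-order proofs of the translation whose lines have at most $n-2$ free state variables.

Conversely, if states have boundedly many successors, then coalescing with the Barcan formula proves every valid sentence with obligations of doubly exponential size. Together these results give a dichotomy for universal classes of frames.

The closest earlier results we know are propositional. Hrubeš [10] proved exponential lower bounds for modal Hilbert systems, and Jeřábek [12] extended them to transitive logics of unbounded branching. Such bounds disappear when an ML prover is available as an oracle. In the first-order setting, Abadi [1] and Cresswell [6] exhibit valid formulas that natural temporal and modal calculi cannot prove, and Abiteboul, Herr and Van den Bussche [2] show that explicit time adds expressive power. Our sentences are both expressible and provable in the modal language, so the gap is purely one of size.

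**Outline of this Paper.** Section 2 explains the idea. Section 3 fixes the logic and the proof systems. Section 4 defines $\varphi_n$ and gives the short proofs. Section 5 proves the lower bounds and derives variants for flexible variables and for Skolem functions. Section 6 treats bounded branching, and Section 7 discusses the scope of the results.

## 2 Motivation

### 2.1 An Argument About Two States

Suppose that an accessible state $u$ enumerates the universe by the numbers up to $N$, while an accessible state $u'$ orders it without a maximal element. After translation, this is refuted by induction on $t$: among the first $t$ elements listed at $u$, one is maximal in the order at $u'$. Techniques of Orevkov, Statman and Solovay [14, 16, 15] make such an induction short even when $N$ is a tower.

The induction hypothesis mentions two states, and a modal formula is evaluated at one. A modal proof can carry individuals from $u$ to $u'$, but it needs a variable for each. This suggests that it needs about $N$ variables.

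### 2.2 Many States

An operator that remembers one state would defeat this example. We therefore spread a contradiction over $n$ states, each of which solves part of a system of parity equations. The equations are in the style of Tseitin [17], and their values are hidden by the gadget of Cai, Fürer and Immerman [4]. Comparing all $n$ solutions gives a contradiction by double counting. While two of the states remain unnamed, the faulty equation can be moved between their parts of the system.

To turn this into a lower bound, we define a notion of truth that respects every inference with few variables but falsifies $\varphi_n$. Local semantics of this kind come from the study of provability with finitely many variables [13, 9].

## 3 First-Order Modal Logic and Its Proofs

### 3.1 Syntax and Semantics

Signatures are relational and include equality. Each predicate symbol is rigid or flexible. Formulas are built with the Boolean connectives (including $\equiv$), $\exists$ and $\Diamond$, and we treat $\forall$ and $\Box$ as abbreviations. A formula is *rigid* if it contains no flexible symbol and no modality. Section 5.4 covers the flexible variables used in [7].

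A model consists of a frame $(W,R)$, one non-empty universe of individuals, and interpretations of the symbols. Only the interpretations of flexible symbols depend on the state.

The *semantic translation* $\varphi^*(w)$ is a first-order formula with sorts for individuals and states. It gives each flexible predicate the extra argument $w$, commutes with connectives and quantifiers, and satisfies
$$(\Diamond\varphi)^*(w)\;=\;\exists u: R(w,u)\land\varphi^*(u).$$

### 3.2 Classical Proofs

A *classical proof* is a derivation in the usual Hilbert calculus. Its axioms are a complete finite set of propositional schemas and, for either sort,
$$x=x,\qquad x=y\land\varphi(x)\Rightarrow\varphi(y),\qquad \varphi(y)\Rightarrow\exists x:\varphi(x).$$
Its rules are modus ponens and the *$\exists$-rule*: from $\varphi\Rightarrow\psi$ infer $(\exists x:\varphi)\Rightarrow\psi$, if $x$ is not free in $\psi$. Size is the number of symbols.

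A *first-order instance* is obtained from a valid formula of one-sorted FOL, with variables ranging over individuals, by substituting formulas for predicate letters without capture. The substituted formulas may be modal or two-sorted and may have additional free variables.

### 3.3 Coalescing Proofs

Let $\mathcal C$ be a class of frames. A *coalescing system for $\mathcal C$* is given by finitely many sentences valid on $\mathcal C$, called its *schemas*. A proof is a sequence of FOML formulas, each justified in one of three ways.

- **FOL step.** Infer $\varphi$ from earlier lines with universal closures $\psi_1,\dots,\psi_p$, if $\psi_1\land\dots\land\psi_p\Rightarrow\varphi$ is a first-order instance.
- **ML step.** Infer $\theta\sigma$ from $\theta_1\sigma,\dots,\theta_p\sigma$, where $\sigma$ substitutes FOML formulas for propositional letters. It is required that $\theta$ hold throughout every propositional model on a frame of $\mathcal C$ throughout which all $\theta_i$ hold.
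- **Axiom.** Assert $\psi\Rightarrow\Box\psi$ for a rigid $\psi$, or assert a schema with formulas substituted for its flexible predicates.

The first two clauses subsume, for this language, the two abstractions of [7]. The *obligation* of a step consists of its premises and conclusion, and the size of a proof is the total size of its obligations. The standard schema is the Barcan formula $\Diamond(\exists x:p(x))\Rightarrow\exists x:\Diamond p(x)$.

**Definition 1.** A *fan* is a frame on $\{r\}\cup\mathbb Q$ such that $R(r,q)$ holds for all $q\in\mathbb Q$, and $R$ is invariant under the order automorphisms of $\mathbb Q$ (extended by fixing $r$).

The total relation is a fan, so every logic contained in S5 has a fan among its frames. So does GL: take only the edges from $r$ to $\mathbb Q$.

## 4 Short Proofs by Semantic Translation

### 4.1 Definition of the Sentences $\varphi_n$

Consider a discrete linear order of *numbers*, some of which are *observers*. For observers $i<j$, the *wall* $ij$ consists of the *nodes* $(i,j,t,u)$, where the *row* $t$ and the *column* $u$ are numbers. A *link* is a set of nodes of one of the forms
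$$\{(i,j,t,u),(i,j,t,u+1)\},\qquad \{(i,j,t,u),(i,j,t+1,u)\},$$
$$\{(i,j,t,l),\,(i,l,t,j),\,(j,l,t,i)\}\quad\text{for observers } i<j<l.$$
Links of the last form are *junctions*. A link is coded by five numbers, the first giving its form. Every node lies on at most five links.

Let $V_i$ be the set of nodes on walls that involve $i$, and let $L_i$ be the set of links that meet $V_i$. Then
$$\text{every link meets } V_i \text{ in exactly zero or two nodes.}\tag{1}$$
Put $\nu_0=(0,1,0,0)$. Define $\kappa_i:V_i\to\mathbb F_2$ to be zero everywhere, except that $\kappa_0(\nu_0)=1$. We identify truth values with elements of $\mathbb F_2$.

The rigid sentence $\Theta$ is the conjunction of the following statements.

1. The numbers are linearly ordered, there are at least three, and there is a least one $0$ and a greatest one. Immediate successors and predecessors exist except at the ends. Observers are numbers, and $0$ and $1$ are observers. We write $x^+$ for the successor of $x$, or for $x$ itself if $x$ is greatest.
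2. For all numbers, $E(x,0,x^+)$ and $E(x,y,z)\land E(z,y,z')\Rightarrow E(x,y^+,z')$.
3. For a binary relation $\in$, some individual has no number as a member. For every individual $y$ and number $a$, some individual has as its number members exactly $a$ and those of $y$.
4. Each link carries exactly two individuals, its *tokens*.
5. Let $e_1,\dots,e_d$ be the links at a node $\nu$ in lexicographic order, and let $x_h$ be a token on $e_h$. Replacing any one $x_h$ by the other token on $e_h$ changes the truth value of $Q_\nu(x_1,\dots,x_d)$.

Here $Q$ is a single predicate. Its arguments are the four coordinates of $\nu$ followed by five individuals, padded with $0$ when $d<5$.

Let $\mathit{Top}_n$ say that, for all numbers $z_1,\dots,z_n$,
$$E(0,0,z_1)\land E(0,z_1,z_2)\land\dots\land E(0,z_{n-1},z_n)\ \Rightarrow\ z_n\text{ is greatest}.$$
Let $\mathit{Few}_n$ say that there are exactly $n$ observers.

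The only flexible symbol is a unary predicate $P$. The formula $\mathit{Good}(i)$ says that $P$ selects exactly one token on each link in $L_i$, and that for each $\nu\in V_i$ the value of $Q_\nu$ on the selected tokens is $\kappa_i(\nu)$. Finally,
$$\varphi_n\;=\;\neg\big(\Theta\land \mathit{Top}_n\land \mathit{Few}_n\land\forall i: \mathit{Obs}(i)\Rightarrow\Diamond \mathit{Good}(i)\big).$$

### 4.2 Proving the Translations

For a formula $S(i,x)$, possibly with other free variables, let $\mathit{Good}^S(i)$ be $\mathit{Good}(i)$ with $S(i,x)$ in place of $P(x)$.

**Lemma 2.** The formula $\neg(\Theta\land \mathit{Top}_n\land\forall i:\mathit{Obs}(i)\Rightarrow \mathit{Good}^S(i))$ has a classical proof of size polynomial in $n$ and the size of $S$.

**Proof.** First treat $S$ as a predicate letter. We refute $\Theta$ and $\forall i:\mathit{Obs}(i)\Rightarrow\mathit{Good}^S(i)$, using induction over the numbers for arbitrary formulas.

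Given a formula $\alpha(x)$, call $y$ a *running sum up to $a$* if a number $x$ belongs to $y$ just when $x\le a$ and exactly one of $\alpha(x)$ and "$x>0$ and $x-1\in y$" holds. Running sums exist, by clause 3 and induction on $a$. Any two agree on their common range, by induction on $x$. Hence $\bigoplus_{x\le a}\alpha(x)$ is definable and satisfies its recursion equations.

Further inductions show that sums respect equivalence and addition, that a sum with at most one non-zero term equals that term, and that two summations commute. Iteration gives sums over tuples of fixed length.

For a node $\nu$ on wall $ij$ and a link $e\ni\nu$, let $\delta(\nu,e)$ say that $S(i,\cdot)$ and $S(j,\cdot)$ select different tokens on $e$. Let $\delta$ be false on all other tuples. At most five uses of clause 5 give
$$\textstyle\bigoplus_e\delta(\nu,e)=\kappa_i(\nu)+\kappa_j(\nu),$$
which is $1$ just when $\nu=\nu_0$. Thus $\bigoplus_\nu\bigoplus_e\delta(\nu,e)=1$.

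On the other hand, $\bigoplus_\nu\delta(\nu,e)=0$ for every $e$. A link within a wall contributes two equal terms. At a junction, three observers choose between two tokens, so zero or two pairs of them disagree. Exchanging the summations gives a contradiction.

This is one fixed proof, with a fixed number of induction axioms. After substituting for $S$, it remains to derive each of these axioms from $\Theta\land\mathit{Top}_n$ in polynomial size.

Let variables range over numbers. Call $I$ *inductive* if $I(0)$ and $\forall x:I(x)\Rightarrow I(x^+)$ hold. Given an inductive $I$, put
$$J_0(y)=\forall x\le y: I(x),\qquad J_{h+1}(y)=\forall x: J_h(x)\Rightarrow\exists z:E(x,y,z)\land J_h(z).$$
Then $J_0$ is inductive, and by clause 2, if $J_h$ is inductive then so is $J_{h+1}$. In particular, $J_h(0)$ holds for all $h\le n$. Starting from $z_0=0$ and $J_n(z_0)$, we obtain successive $z_h$ with $E(0,z_{h-1},z_h)$ and $J_{n-h}(z_h)$. By $\mathit{Top}_n$, the number $z_n$ is greatest, so $J_0(z_n)$ gives $\forall x:I(x)$.

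To keep the formulas small, we use the device of [8] and write $J_{h+1}(y)$ with a single occurrence of $J_h$:
$$\begin{aligned}\forall x\,\exists z,p,q:\ &\big(\forall u,c:(u=x\land c=p)\lor(u=z\land c=q)\Rightarrow(J_h(u)\equiv c=0)\big)\\ &\land\big(p=0\Rightarrow E(x,y,z)\land q=0\big).\end{aligned}$$
Each of the $O(n)$ stages above is then an instance of a fixed proof, applied to formulas of polynomial size. Q.E.D.

**Theorem 3.** The formulas $\varphi_n^*$ have classical proofs of size polynomial in $n$, with no assumptions on the frame.

**Proof.** Assume $\neg\varphi_n^*(w)$. Name the distinct observers $i_1,\dots,i_n$, and name states $u_1,\dots,u_n$ satisfying $\mathit{Good}^*(u_h,i_h)$. Let
$$\textstyle S(i,x)=\bigvee_h\,(i=i_h\land P(u_h,x)).$$
Then $\mathit{Good}^S(i)$ holds for every observer $i$, contradicting Lemma 2. Q.E.D.

In particular, $\varphi_n$ is valid on all frames. By the completeness theorem for constant-domain K [11], every coalescing system with the Barcan formula proves it.

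## 5 Lower Bounds

Fix a fan $\mathcal F$ and a large $n$. Put $N=\mathrm{tow}(n)$ and $m=N/4-1$. The numbers are now $0,\dots,N$, and the observers are $0,\dots,K-1$, where $3\le K\le N+1$.

### 5.1 Models and Matches

For an $\mathbb F_2$-valued function $a$ on links, define $\partial a(\nu)=\sum_{e\ni\nu}a(e)$. By (1), the sum of $\partial a$ over any $V_i$ is zero.

Each $\mathbb F_2$-valued function $b$ on nodes gives a model $M_b$ on $\mathcal F$. Its individuals are the numbers, the sets of numbers, and the tokens $(e,\varepsilon)$, for links $e$ and $\varepsilon\in\mathbb F_2$. The relation $E(x,y,z)$ means $z=\min(x+2^y,N)$. On tokens of the links at $\nu$, put
$$Q_\nu((e_1,\varepsilon_1),\dots,(e_d,\varepsilon_d))=b(\nu)+\varepsilon_1+\dots+\varepsilon_d .$$
On all other arguments $Q$ is false. Predicates that do not occur in $\varphi_n$ are empty. Then $M_b$ satisfies $\Theta\land\mathit{Top}_n$.

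A *label for $b$* is either *blank* or a pair $(i,s)$, where $s:L_i\to\mathbb F_2$ satisfies $b+\partial s=\kappa_i$ on $V_i$. Give $r$ the blank label, and label $\mathbb Q$ so that every label for $b$ occurs densely. At a state labelled $(i,s)$, the predicate $P$ holds exactly of the tokens $(e,s(e))$, so $\mathit{Good}(i)$ is true. At a blank state, $P$ is empty. Some observers will have no label for $b$.

Let $A$ be a finite set of elements of $M_b$, of either sort.

- $A$ *holds* observer $i$ if it contains a state with a label $(i,s)$.
- $A$ *touches* the rows and columns of all nodes on links that carry a token of $A$. Each token touches at most four numbers.
- A node is *free for $A$* if neither of its observers is held and neither its row number nor its column number is touched.
- A link is *fixed by $A$* if it carries a token of $A$ or belongs to $L_i$ for a held $i$.

**Definition 4.** A map $f$ from $A\subseteq M_b$ into $M_{b'}$ is a *match* if there is an $\mathbb F_2$-valued function $a$ on links, called a *shift* for $f$, such that:

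1. $f$ fixes numbers, sets and $r$, and maps $A\cap\mathbb Q$ into $\mathbb Q$ preserving the strict order.
2. $f(e,\varepsilon)=(e,\varepsilon+a(e))$. Blank states go to blank states, and states labelled $(i,s)$ go to states labelled $(i,s+a|_{L_i})$.
3. $b+b'+\partial a$ is supported on nodes free for $A$.

The sets $A$ and $fA$ have the same free nodes. Hence identities are matches, and so are restrictions, inverses and composites of matches.

Matches preserve the truth values of atomic formulas. For $R$, this follows from Definition 1. For $Q_\nu$ applied to tokens on the links at $\nu$, the node $\nu$ is not free, so $b'(\nu)=b(\nu)+\partial a(\nu)$, which cancels the shift of the tokens. The other cases are immediate.

The next lemma is the core of the argument.

**Lemma 5 (Amalgamation).** Let $B\subseteq A\subseteq M_b$, where $A$ is finite and contains at most $m$ tokens. Let $f:B\to M_{b'}$ be a match and let $c\in M_{b'}$. Assume that $c$ is an individual or that $A$ contains at most $K-2$ states. Then there are a match $g:A\to M_{b''}$ and an element $c''\in M_{b''}$ such that
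$$(g\circ f^{-1})\cup\{c\mapsto c''\}$$
is a match. If $c$ is an individual, we can take $b''=b$ and $g$ the identity.

**Proof.** We may assume $c\notin fB$. Let $a$ be a shift for $f$, and put $d=b+b'+\partial a$. We construct a function $a_1$ on links and a function $d_1$ on nodes such that:

- $a_1$ vanishes on the links fixed by $B$;
- $d_1$ is supported on nodes free for $A$;
- $d+\partial a_1+d_1$ is supported on nodes free for $fB\cup\{c\}$.

Since $4(m+1)<N+1$, some number $t$ is touched neither by $A$ nor by $c$. Call a wall *open* if $B$ holds neither of its observers. In an open wall, $B$ fixes no link that runs along a row or column untouched by $B$.

Each node in the support of $d$ is free for $B$. Join it to the node $(i,j,t,t)$ of its wall by following first its column and then row $t$. Applying $\partial$ to a path gives the sum of its endpoints. So if $a_1$ is the sum of these paths, then $d+\partial a_1$ is supported on nodes $(i,j,t,t)$ of open walls. View this support as a graph $H$ on the observers not held by $B$.

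Taking $d_1=0$ now meets all three requirements, unless $c$ is a state with a label $(j,s)$ and $B$ does not hold $j$. In that case we must remove the edges of $H$ at $j$.

Suppose first that $j$ has odd degree. By (1), the sums of $b$ and $b'$ over $V_j$ differ. A label for $j$ forces this sum to equal that of $\kappa_j$. Since $b'$ has such a label, $b$ has none, and so $A$ does not hold $j$. As $A$ holds at most $K-2$ observers, there is another observer $l$ that it does not hold. Let $d_1$ be the indicator of the node in row $t$ and column $t$ of the wall between $j$ and $l$. This node is free for $A$, and adding $d_1$ makes the degree of $j$ even. If the degree was already even, let $d_1=0$.

Now take two edges $ji$ and $jl$ of $H$. The junction of $i,j,l$ in row $t$ is not fixed by $B$. Add it to $a_1$, together with the three paths along row $t$ from its nodes to column $t$. This adds the triangle on $i,j,l$ to $H$ modulo 2, which removes both edges. Repeating this isolates $j$ and completes the construction.

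Put $b''=b+d_1$. Since $d_1$ vanishes on $V_i$ whenever $A$ holds $i$, the labels occurring in $A$ are labels for $b''$. Let $g$ fix individuals and $r$, and send the other states of $A$, in order, to states with the same labels. This is a match with shift zero. If $d_1=0$, we take the identity.

Obtain $c''$ from $c$ by the shift $a+a_1$. If $c$ has a label $(j,s)$, the shifted label is a label for $b''$, because
$$b'+b''+\partial(a+a_1)=d+\partial a_1+d_1$$
vanishes on $V_j$. If $c\in\mathbb Q$, density lets us place $c''$ relative to $gB$ as $c$ is placed relative to $fB$. The shifts $a$ and $a+a_1$ act alike on $fB$, so $a+a_1$ is a shift for the required match. Q.E.D.

### 5.2 Local Truth

For two-sorted sentences with parameters from $M_b$, define $M_b\Vdash\varphi$ by induction. Atomic sentences and connectives have their usual meaning. Writing $\varphi^f$ for $\varphi$ with $f$ applied to its parameters, we set:

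> $M_b\Vdash\exists x:\varphi(x)$ iff $M_{b'}\Vdash\varphi^f(c)$ for some $b'$, some $c\in M_{b'}$ of the sort of $x$, and some match $f$ into $M_{b'}$ whose domain is the set of parameters of $\exists x:\varphi(x)$.

A formula is *correct* if all its closed instances hold under $\Vdash$ in every $M_b$.

**Lemma 6.**

1. If a match $f$ from $M_b$ into $M_{b'}$ is defined on the parameters of $\varphi$, then $M_b\Vdash\varphi$ iff $M_{b'}\Vdash\varphi^f$.
2. If $x$ ranges over individuals and $\varphi$ has at most $m$ token parameters, then $M_b\Vdash\exists x:\varphi(x)$ iff $M_b\Vdash\varphi(c)$ for some $c\in M_b$.
3. The classical axioms are correct, and so are the sentences about $R$ true in $\mathcal F$. Modus ponens and universal quantification preserve correctness.
4. First-order instances with at most $m$ individual variables are correct.
5. The $\exists$-rule preserves correctness if its conclusion has at most $m$ free individual variables and at most $K-2$ free state variables.

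**Proof.** (1) Use induction on $\varphi$. Atomic sentences were treated above. The quantifier case follows by restricting, inverting and composing matches.

(2) From right to left, use the identity match. For the converse, apply Lemma 5 with $A=B$ the set of parameters, and then use (1).

(3) The propositional and equality axioms are immediate, and the quantifier axiom uses the identity match. The state part of a match extends to an automorphism of $\mathcal F$, so by induction $\Vdash$ agrees with truth in $\mathcal F$ on formulas about $R$. Modus ponens is immediate. A false instance of $\forall x:\varphi$ yields, by definition, a false instance of $\varphi$ in some $M_{b'}$.

(4) Fix $M_b$ and values for the free variables. Interpret each predicate letter by the set of tuples that satisfy the substituted formula under $\Vdash$. By (2), the remaining connectives and quantifiers have their ordinary meaning in this first-order structure.

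(5) Let $A$ be the set of parameters of a closed instance of $(\exists x:\varphi)\Rightarrow\psi$, and suppose $M_b\Vdash\exists x:\varphi$. Apply Lemma 5 to the witnessing match and element. With (1), this gives a match $g:A\to M_{b''}$ and an element $c''$ such that $M_{b''}\Vdash\varphi^g(c'')$. The premise gives $M_{b''}\Vdash\psi^g$, and (1) gives $M_b\Vdash\psi$. Q.E.D.

**Lemma 7.** Consider an ML step that is sound on $\mathcal F$ and whose obligation has at most $m$ variables. If the translations of its premises are correct, then so is the translation of its conclusion.

**Proof.** Let $\sigma$ be the substitution. Fix $M_b$ and values $\mathbf a$ for the free individual variables. A *view* is a triple $(b',\mathbf a',w)$, where $\mathbf a'$ is the image of $\mathbf a$ under a match into $M_{b'}$ and $w$ is a state. Its *colour* is the set of letters $p$ of the step such that $M_{b'}\Vdash(p\sigma)^*(w,\mathbf a')$.

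By Lemma 6(1), all views with $w=r$ have the same colour. Define a propositional model on $\mathcal F$ by giving $r$ that colour and distributing the colours of the other views densely over $\mathbb Q$. A state $w^\circ$ of this model *corresponds* to the view $(b',\mathbf a',w)$ if their colours agree and either both or neither of $w^\circ,w$ equal $r$. We claim that then
$$w^\circ\models\eta\quad\text{iff}\quad M_{b'}\Vdash(\eta\sigma)^*(w,\mathbf a')$$
for every propositional modal formula $\eta$ in these letters. In the induction, only the case $\Diamond\eta$ needs an argument. Let $A$ consist of $\mathbf a'$ and $w$.

Suppose the right side holds for $\Diamond\eta$. Lemma 5 gives a match $g$ on $A$ and a successor $u$ of $gw$ whose view satisfies $(\eta\sigma)^*$. By density, some $u^\circ$ corresponds to that view and is placed relative to $w^\circ$ as $u$ is relative to $gw$. Thus $w^\circ\models\Diamond\eta$.

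Conversely, let $u^\circ$ be a successor of $w^\circ$ that satisfies $\eta$. If $u^\circ$ is $w^\circ$ or $r$, use $w$ or $r$ as the witness. Otherwise $u^\circ$ corresponds to a view with a state $c\in\mathbb Q$. Apply Lemma 5, with $B$ consisting of $\mathbf a'$, to obtain $g$ and a state $c''$ whose view has the same colour. Since $B$ contains no states, any rational with the label of $c''$ serves equally well. Choose one that is placed relative to $gw$ as $u^\circ$ is relative to $w^\circ$. The induction hypothesis and Lemma 6(1) give the right side.

Every state corresponds to a view, so the propositional premises hold throughout the coloured fan. Hence so does the conclusion. Every view has a corresponding state, and the lemma follows. Q.E.D.

### 5.3 The Main Theorems

Take $K=n$. We first check that $\varphi_n^*$ is not correct. The sentence $\Theta\land\mathit{Top}_n\land\mathit{Few}_n$ has $O(n)$ variables, so for large $n$ it holds under $\Vdash$ by Lemma 6(2).

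Let $i$ be an observer. All nodes are free for $\{r,i\}$, so the identity on this set is a match from any $M_b$ into any $M_{b'}$. Choose $b'$ equal to $\kappa_i$ on $V_i$. Then $(i,0)$ is a label for $b'$, and a state with this label satisfies $\mathit{Good}^*$ for $i$, again by Lemma 6(2). Hence $M_b\Vdash(\Diamond\mathit{Good}(i))^*(r)$ for every $b$ and every observer $i$. It follows that
$$M_b\Vdash\neg\varphi_n^*(r).\tag{2}$$

**Theorem 8.** Let $\mathcal F$ be a fan and let $n$ be sufficiently large. Every classical proof of $\varphi_n^*$ has a line with at least $n-1$ free state variables or a line with at least $\mathrm{tow}(n)/4$ individual variables. This remains true if all first-order instances and all sentences about $R$ true in $\mathcal F$ are admitted as axioms.

**Proof.** Otherwise every line is correct by Lemma 6, contradicting (2). Q.E.D.

**Theorem 9.** Fix a coalescing system for a class of frames that contains a fan. For all sufficiently large $n$, every proof of $\varphi_n$ in this system has an obligation with at least $\mathrm{tow}(n)/5$ distinct variables.

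**Proof.** Let $\mathcal F$ be the fan, and suppose that all obligations have fewer than $N/5$ variables. We show that the translation of every line is correct, contradicting (2). FOL steps are covered by Lemma 6(3) and 6(4), ML steps by Lemma 7, and the axioms $\psi\Rightarrow\Box\psi$ by Lemma 6(1).

It remains to treat the schemas. The automorphism group of $\mathcal F$ has finitely many orbits on tuples of each length. By the Ryll-Nardzewski theorem, every countable model of its theory is therefore isomorphic to $\mathcal F$. Each schema is valid on $\mathcal F$, so by the Löwenheim–Skolem and completeness theorems its translation has a classical proof from that theory. Fix such proofs, and let $k$ bound the number of variables in them. The number $k$ does not depend on $n$.

Given an instance of a schema, rename the variables of the fixed proof apart and substitute the translated formulas throughout it. The result proves the translation of the instance, up to the names of bound variables. Each line has at most $k$ free state variables and at most $N/5+k$ free individual variables. For large $n$ these numbers are at most $K-2$ and $m$, so Lemma 6(3) and 6(5) apply. Q.E.D.

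Theorem 9 also applies to the frame $(\mathbb N,\le)$, that is, to the "always" fragment of linear-time temporal logic. Any map from $\mathbb N$ to the total fan that takes every value infinitely often is a bounded morphism. Hence a coalescing system for $(\mathbb N,\le)$ is contained in one for that fan.

### 5.4 Flexible Variables

The language of [7] has flexible variables in place of flexible predicates. FOL steps treat a flexible variable $v$ outside modal subformulas as a constant. We translate an atom $\alpha(v)$ as $\exists y:\mathit{Val}(w,y)\land\alpha(y)$, where $\mathit{Val}$ is the graph of the valuation of $v$.

**Corollary 10.** For the class of all frames, Theorems 3 and 9 hold in a language with rigid predicates and one flexible variable $v$, when $P(x)$ is replaced by $\Diamond(v=x)$.

**Proof.** Theorem 3 is preserved by substitution. For Theorem 9, add to $M_b$ a state $\hat c$ without successors for each individual $c$. Let $v$ have value $c$ at $\hat c$ and value $0$ at the old states. Make $\hat c$ accessible from exactly those old states where $P(c)$ held.

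Let matches treat $\hat c$ as a second copy of $c$, and count copies of tokens as tokens. Matches still preserve atomic formulas, so Lemmas 5 and 6 hold as before, except for the claim about frame sentences. For tokens $x$, the translation of $\Diamond(v=x)$ agrees under $\Vdash$ with the old $P(x)$. Thus (2) persists.

Frame sentences are no longer needed, since the schemas are valid on all frames. An ML step expands, without new variables, into a derivation from the finitely many axiom schemas of K by modus ponens and necessitation. These preserve correctness, as in the proof of Theorem 9. A FOL step translates into a first-order instance once we add the correct premise that $\mathit{Val}(w,\cdot)$ holds of exactly one individual. The state variables contribute only boundedly many extra tokens. Q.E.D.

### 5.5 Skolem Functions

Provers usually Skolemize a translated formula. A Skolem function can name a state for every observer at once, so the same construction gives a second gap. Merge the two sorts into one, using a predicate for states and relativizing the quantifiers. Let $\gamma(i,u)$ say that $u$ is a state satisfying $\mathit{Good}^*(u,i)$, and put
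$$\xi_n=\neg\big(\Theta\land\mathit{Top}_n\land\forall i:\mathit{Obs}(i)\Rightarrow\exists u:\gamma(i,u)\big).$$

**Corollary 11.** The sentences $\xi_n$ are valid. They have proofs of size polynomial in $n$ from the single Skolem axiom $\forall i:(\exists u:\gamma(i,u))\Rightarrow\gamma(i,f(i))$. For large $n$, every classical proof of $\xi_n$ in its own signature has size at least $\mathrm{tow}(n)/4$.

**Proof.** For the short proofs, apply Lemma 2 to $S(i,x)=P(f(i),x)$. Validity follows because Skolem axioms are conservative.

For the lower bound, take $K=N+1$ and let the witness in the definition of $\Vdash$ have either sort. Lemma 5 covers both sorts, so a proof with at most $m$ variables in each line has only correct lines. The argument for (2) shows that $\xi_n$ is not correct. Q.E.D.

Pudlák asked whether a Skolem axiom can give a superexponential speed-up [5, Problem 22]. Avigad [3] showed that it cannot in theories that code finite functions on their universe. Our $\Theta$ codes sets of numbers, but not sets of tokens.

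## 6 Bounded Branching

The lower bound relies on a large supply of states that a few individuals cannot tell apart. When branching is bounded, finitely many individuals suffice to separate all the states that a sentence can distinguish.

**Theorem 12.** Fix $\beta$, and suppose that every state of every frame in $\mathcal C$ has at most $\beta$ successors. Then every sentence $\varphi$ valid on $\mathcal C$ has a proof of size $2^{2^{O(|\varphi|)}}$ in the coalescing system for $\mathcal C$ whose only schema is the Barcan formula.

**Proof.** Let $d$ be the modal depth of $\varphi$, and let $\mathbf x$ list its variables. At most $\ell=1+\beta+\dots+\beta^d$ states lie within distance $d$ of any state. Take fresh copies $\mathbf z_1,\dots,\mathbf z_\ell$ of $\mathbf x$.

A *$j$-colour* is a conjunction that chooses $\psi(\mathbf z_h)$ or its negation for every subformula $\psi$ of $\varphi$ and every $h\le j$. For a colour $\tau$, put
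$$\psi_\tau=\bigvee_{h\le d}\Diamond^h(\tau\land\psi).$$
Let $U_j$ be the conjunction of $\neg(\psi_\tau\land(\neg\psi)_\tau)$ over all $j$-colours $\tau$ and all subformulas $\psi$. It says that states of the same $j$-colour within distance $d$ agree on every $\psi(\mathbf x)$.

If $U_j$ fails at $\mathbf x=\mathbf z_{j+1}$, then more $(j+1)$-colours than $j$-colours occur within distance $d$. This cannot happen for all $j=0,\dots,\ell-1$. So an ML step proves $\bigvee_{j<\ell}U_j[\mathbf z_{j+1}/\mathbf x]$, and a FOL step then proves
$$\bigvee_{j<\ell}\exists\mathbf z_1,\dots,\mathbf z_j\ \forall\mathbf x:U_j .$$
It remains to derive $(\forall\mathbf x:U_j)\Rightarrow\varphi$ for each $j$.

A *diagram* $D$ is the part of a frame in $\mathcal C$ within distance $d$ of a state $w_0$, with a $j$-colour $\tau(u)$ assigned to each state $u$. Define
$$\chi^0_u=\tau(u),\qquad \chi^{h+1}_u=\tau(u)\land\bigwedge_{R(u,u')}\Diamond\chi^h_{u'}\land\Box\bigvee_{R(u,u')}\chi^h_{u'},$$
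and put $\chi_D=\chi^d_{w_0}$. An ML step proves $\bigvee_D\chi_D$, where $D$ ranges over diagrams up to isomorphism.

Fix $D$ and write $\psi_u$ for $\psi_{\tau(u)}$. Consider the pairs $(u,\psi)$ for which the distance of $u$ from $w_0$ plus the modal depth of $\psi$ is at most $d$. For these pairs, ML steps and the rigidity axioms show that $\chi_D\land U_j$ implies the following.

- $\varphi\equiv\varphi_{w_0}$.
- $\psi_u\equiv\psi$ if $\psi$ is a rigid atom.
- The operation $\psi\mapsto\psi_u$ commutes with Boolean connectives.
- $(\Diamond\psi)_u\equiv\bigvee_{R(u,u')}\psi_{u'}$.

Indeed, if $u$ has distance $h$, then $\chi_D$ provides a state within distance $h$ that satisfies $\chi_u^{d-h}$. When $h<d$, its successors have exactly the colours of the successors of $u$. By $U_j$, the formula $\psi_u$ gives the truth value of $\psi$ at every state of colour $\tau(u)$ within distance $d$.

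In addition, $(\exists y:\psi)_u\equiv\exists y:\psi_u$ follows from the Barcan formula and its derivable converse, since $y$ is not free in $\tau(u)$.

Now read each $\psi_u$ as a predicate of the free variables of $\psi$, using one predicate for all atoms with the same symbol and the same $u$. The equivalences above, quantified over $\mathbf x$, imply $\varphi_{w_0}$ in FOL. To see this, take any first-order structure that satisfies them. It defines a model on the frame from which $D$ came, with each flexible symbol interpreted at $u$ by its predicate for $u$, and arbitrarily where there is none. By induction, $\psi$ holds at $u$ iff $\psi_u$ holds. Since $\varphi$ is valid on that frame, $\varphi_{w_0}$ holds.

A FOL step therefore gives $\chi_D\land(\forall\mathbf x:U_j)\Rightarrow\varphi$, and one more step combines all the cases. There are $2^{O(\ell^2|\varphi|)}$ colours and diagrams, and $\ell=2^{O(|\varphi|)}$. This gives the stated size. Q.E.D.

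**Corollary 13.** Let $\mathcal C$ be defined by universal first-order sentences, and fix a coalescing system for $\mathcal C$ that includes the Barcan formula. If branching in $\mathcal C$ is bounded, then every valid sentence has a proof of doubly exponential size. Otherwise, the size of the shortest coalescing proof of a sentence is not bounded by any elementary function of the size of a classical proof of its translation.

**Proof.** The bounded case is Theorem 12. Suppose that branching is unbounded. By Ramsey's theorem, there are states $r$ with arbitrarily long lists of distinct successors $q_1,q_2,\dots$, different from $r$, for which the truth values of
$$R(q_i,q_i),\quad R(q_i,r),\quad R(q_i,q_j),\quad R(q_j,q_i)\qquad(i<j)$$
do not depend on $i$ and $j$. One pattern of these values and of $R(r,r)$ occurs for arbitrarily long lists. Every finite subframe of the fan with this pattern embeds in a member of $\mathcal C$. Since $\mathcal C$ is universal, it contains that fan, and Theorems 3 and 9 apply. Q.E.D.

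## 7 Conclusion

Even where coalescing is complete, the obligations that its user must write can be non-elementarily larger than an entire proof of the semantic translation. Stronger FOL and ML provers do not help, because we treated them as oracles. A finite library of mixed principles like the Barcan formula does not help either. By Theorem 8, the missing resource is the ability to reason about an unbounded number of states at once.

These are worst-case results for constructed sentences, and they are consistent with the practical experience reported in [7]. In particular, they do not give a lower bound for TLA⁺. That logic combines "always" with a next-state operator, which fans do not model. It also contains a set theory, in which one individual can record a whole selection of tokens.

Two questions remain. Our sentences use rigid predicates of high arity, and we do not know how large the gap is in the monadic fragment. We also do not know whether the doubly exponential bound of Theorem 12 can be made polynomial for natural classes of bounded branching.
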